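# State Dimension Limits on Recurrent Neural Network Approximation of Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a linear system be approximated with fewer states if the approximating model is allowed to be nonlinear? We show that it can, in the worst-case energy gain that extends the $\mathcal H^\infty$ norm, and we determine by how much. For every $N$, there is a stable linear time-invariant (LTI) system of order $N$ and norm one that a ReLU recurrent neural network (RNN) with seven hidden states approximates with error $O(1/N)$ over an unbounded time horizon. Every linear model, time-varying or not, and every smooth nonlinear model needs $\Omega(N)$ states for this accuracy. The resulting advantage at equal state dimension, a factor $\Theta(N)$ in error, is the largest possible. We also exhibit a single system for which RNNs need exponentially fewer states than LTI models, and we show that RNNs nearly attain the Hankel singular value bound on all relaxation systems.

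## 1 Introduction

Hutter, Gül, and Bölcskei [1] proved that ReLU recurrent neural networks (RNNs) realize linear difference equations exactly and approximate linear time-invariant (LTI) systems with exponentially decaying memory in a metric-entropy-optimal manner. Their networks for LTI systems cancel the activation function and thus act as linear systems. Among the problems they leave open is how minimality of linear realizations relates to that of RNN realizations. Behind it lies a basic question of model reduction: is anything lost by approximating a linear system with a *linear* model of prescribed order?

For exact realization, nothing is lost. By the Borsuk–Ulam theorem, every continuous model with $m$ states has error at least $\sigma_{m+1}$, the $(m+1)$-th Hankel singular value of the target. In particular, one cannot simply pack many states into the digits of one real number.

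Our first central result shows that the answer for approximation is different. We construct systems of order $N$ and norm one on which

- an RNN with seven states has error $O(1/N)$,
- no continuous model with fewer than $N$ states has error below $1/(6N)$, and
- every linear or smooth model with $m$ states has error at least $\frac1{2m+2}-\frac2N$.

It follows that the largest advantage of RNNs over LTI models of the same state dimension, on systems of order $N$, is a factor $\Theta(N)$. There is also one fixed system for which error $\epsilon$ requires $O(\epsilon^{-4})$ RNN states but $e^{\Omega(1/\epsilon)}$ LTI states.

Our second theme is how close RNNs come to the bound $\sigma_{m+1}$. For every relaxation system with time constants up to $\tau$, an RNN with $O(m+1)$ states has error $O(\sigma_{m+1}\log\log\tau)$. Linear models of bounded order can lose a factor of order $\log\tau$. Some restriction on the system is necessary here, as we show using Gromov's waist theorem.

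The mechanism is the following. A continuous system cannot store a digit reliably, because some inputs leave it balanced between two values. We design a register that can remain balanced only while its content happens to equal the *next* datum. With one exception per run, it therefore either remembers the last datum or correctly predicts the next one. For computing local averages, both are equally useful.

The resource we count is the state dimension. The hidden layers of our networks are very wide, their states require high precision, and we make no claim about training.

Previous work on linear reduction places the optimal error between $\sigma_{m+1}$ and twice the sum of the discarded singular values [2, 3]. Without an order constraint, nonlinear controllers offer no advantage in $\mathcal H^\infty$ control of LTI plants [4]. Hankel singular values were identified with Kolmogorov widths in [5], and nonlinear reduction is known to beat such widths for parametrized transport problems [6], where inputs do not range over an energy ball. The curse-of-memory results [7, 8, 9] concern linear, stably parametrized, or contractive recurrences in other metrics, and [10] extends the entropy theory of [1] to nonlinear targets. We know of no earlier separation between nonlinear and linear reduction of LTI systems in energy gain.

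Several ingredients have precedents. Storing data in the digits of an RNN state goes back to [11], the unavoidability of metastable states to [12], and splitting time into intervals of equal energy to [13]. Lemma 2.1 is the standard argument for nonlinear widths [14], and Lemma A.1 uses standard harmonic analysis, in particular the sparse bound of [15].

**Outline of the paper.** The rest of this section fixes the models and recalls facts on Hankel operators. Section 2 proves lower bounds. Section 3 develops the register, and Section 4 builds the seven-state RNN. Section 5 compares nonlinear and linear reduction. Appendices A and B contain two technical lemmas.

**Notation.** Signals are real and vanish for $t<0$. We write $\|\cdot\|$ for the $\ell^2$ norm and the induced operator norm, and $\rho(u)=\max\{u,0\}$. An LTI system is identified with its transfer function $K(z)=\sum_{t\ge0}k[t]z^t$, which is assumed continuous on the closed unit disk. Thus $\|K\|$ is the $\mathcal H^\infty$ norm. The letters $C,c$ denote positive absolute constants that may change from line to line.

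### 1.1 Recurrent Neural Networks

**Definition 1.1 (Recurrences).** An *$m$-state recurrence* $\mathcal R$ maps $x$ to $y$ according to
$$(y[t],h[t])=\Phi_t(x[t],h[t-1]),\qquad h[-1]=0,$$
with continuous maps $\Phi_t:\mathbb R^{m+1}\to\mathbb R^{m+1}$. It is *smooth* if all $\Phi_t$ are differentiable. It is an *RNN* if, as in [1], $\Phi_t(v)=W_2\,\rho(W_1v+b_1)+b_2$ with weights independent of $t$.

Smooth recurrences include linear time-varying systems, tanh networks, and LSTMs. We measure errors by
$$d(K,\mathcal R)=\sup\Big\{\frac{\|Kx-\mathcal Rx\|}{\|x\|}:\ 0\ne x\in\ell^2,\ \|x\|_\infty\le1\Big\}.$$
For LTI $\mathcal R$, this is the $\mathcal H^\infty$ distance used in [1]. By scaling, the amplitude bound can be replaced by any other constant. If $d(K,\mathcal R)<\infty$, continuity gives $\mathcal R0=0$.

Let $\epsilon_m^{\rm cont}(K)$, $\epsilon_m^{\rm sm}(K)$, $\epsilon_m^{\rm RNN}(K)$, and $\epsilon_m^{\rm LTI}(K)$ be the infima of $d(K,\mathcal R)$ over all $m$-state recurrences, smooth recurrences, RNNs, and LTI systems, respectively. Since $u=\rho(u)-\rho(-u)$, an LTI system of order $m$ is an $m$-state RNN. RNNs can be connected in parallel, in which case their state dimensions add.

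### 1.2 Hankel Operators of Linear Systems

The Hankel operator $H_K=(k[i+j+1])_{i,j\ge0}$ maps past inputs to future outputs. Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and its rank is the order of $K$. We use two classical facts.

First, a stable system of order $N$ satisfies [3]
$$\epsilon_m^{\rm LTI}(K)\le2(\sigma_{m+1}+\dots+\sigma_N).\tag{1}$$

Second, there is a Hankel operator of rank at most $m$ at distance $\sigma_{m+1}$ from $H_K$ [2]. Identifying $\ell^2$ with $\mathcal H^2$, its kernel is $\Theta\mathcal H^2$ for a Blaschke product $\Theta$ of degree at most $m$ [16, Chapter 1]. Hence
$$\|H_K(\Theta f)\|\le\sigma_{m+1}\|f\|,\qquad f\in\mathcal H^2.\tag{2}$$

## 2 Lower Bounds on State Dimension

**Lemma 2.1 (The Hankel bound holds for all recurrences).** We have $\epsilon_m^{\rm cont}(K)\ge\sigma_{m+1}$.

*Proof.* Let $\eta>0$. For large $T$, there is an $(m+1)$-dimensional space of inputs supported in $[0,T)$ on which the restriction of $Kx$ to $[T,\infty)$ has norm at least $(\sigma_{m+1}-\eta)\|x\|$. By the Borsuk–Ulam theorem, this space contains a unit vector $x$ such that $x$ and $-x$ produce the same state $h[T-1]$. The two model outputs agree on $[T,\infty)$, while the two target outputs are opposite. One of the errors is therefore at least $\sigma_{m+1}-\eta$. ∎

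In particular, an RNN that realizes a system of order $N$ exactly has at least $N$ states. Smooth recurrences face a second obstruction.

**Lemma 2.2 (A bound for smooth recurrences).** We have
$$\epsilon_m^{\rm sm}(K)\ge\frac{|K(1)-K(-1)|}{2m+2}-\sigma_1 .$$

*Proof.* Let $\mathcal R$ be smooth with $d(K,\mathcal R)=\epsilon<\infty$, and let $\mathcal R'[t,s]=\partial y[t]/\partial x[s]$ at $x=0$. For finitely supported $x$, we have $\mathcal R(\eta x)/\eta\to\mathcal R'x$ entrywise as $\eta\to0$. Fatou's lemma gives $\|K-\mathcal R'\|\le\epsilon$.

The block of $\mathcal R'$ that maps times before $t$ to times from $t$ onward has norm at most $\sigma_1+\epsilon$. By the chain rule, its rank is at most $m$. Bounding its diagonal by its nuclear norm yields
$$\sum_{0\le i<t}|\mathcal R'[t+i,t-1-i]|\le m(\sigma_1+\epsilon).$$
Average the matrices $(\mathcal R'[s+a,s+b])_{a,b\ge0}$ over $0\le s<S$, and take an entrywise limit along a sequence $S\to\infty$. The limit is a causal convolution $G$ with $\|K-G\|\le\epsilon$ and $\sum_i|g[2i+1]|\le m(\sigma_1+\epsilon)$. Thus
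$$|K(z)-K(-z)|\le2\epsilon+2m(\sigma_1+\epsilon),\qquad 0<z<1.$$
Letting $z\to1$ completes the proof. ∎

## 3 Storing Many Time Scales in One State

Let $\operatorname{tri}$ be the $4$-periodic function equal to $v$ on $[-1,1]$ and to $2-v$ on $[1,3]$. Fix an integer *base* $B\ge2$, a *depth* $n$, and $0<\beta\le1/14$. For an integer $a\ge0$, let $\nu(a)$ be the largest $j\le n$ such that $B^j$ divides $a$.

A *register* with piecewise constant data $u:[0,\infty)\to[-\frac12,\frac12]$ is a solution of
$$w'(\theta)=4\beta^{-1-\nu}\big(u(\theta)-\operatorname{tri}(\beta^{\nu}w(\theta))\big),\qquad\nu=\nu(\lfloor\theta\rfloor).\tag{3}$$
Its *readouts* are $z_j=\operatorname{tri}(\beta^jw)$. The right-hand side of (3) is bounded and Lipschitz in $w$, so the flow maps are homeomorphisms of $\mathbb R$.

A *level-$j$ block* is an interval $[a,b)$ between consecutive multiples of $B^j$. Its *slot* is $[a+1,b]$, and its *parent* is the level-$(j+1)$ block containing it. Let $U_a$ be the convex hull of $u([a,a+1))$.

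**Lemma 3.1 (A register either predicts or remembers).** For every initial value $w(0)$ and every $j<n$, the following hold.

1. On each level-$j$ slot, $\beta^jw$ varies by at most $6\beta$.
2. Each level-$(j+1)$ block has one *exceptional* child with the following property. On the slot of every earlier child $[a,b)$, the readout $z_j$ is within $7\beta$ of $U_b$. On the slot of every later child $[a,b)$, it is within $7\beta$ of $U_a$.

*Proof.* Put $v=\beta^jw$. Consider an integer $a$ with $\nu(a)=j$, and let $U=U_a+[-\beta,\beta]$. On $[a,a+1]$, we have $v'=4\beta^{-1}(u-\operatorname{tri}v)$.

The set $\operatorname{tri}^{-1}(U)$ consists of the *attracting* intervals $4g+U$ and the *repelling* intervals $4g+2-U$, $g\in\mathbb Z$. In each gap between them, $v$ moves toward the adjacent attracting interval with speed at least $4$. The gaps are shorter than $4$, and $v$ cannot leave an attracting interval. Say that $a$ *locks* if $v(a+1)\in4\mathbb Z+U$. We obtain two facts.

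- (F1) If $a$ does not lock, then $v(a)$ lies in a repelling interval. In particular, $z_j(a)\in U$ and $v(a)\notin4\mathbb Z+[-1,1]$.
- (F2) If $v(a)\in[4g-1,4g+5]$, then $v$ stays in this interval on $[a,a+1]$, and $v(a+1)$ is within $\frac12+\beta$ of $[4g,4g+4]$.

We prove the first claim by induction. Level-$0$ slots are single points. Assume the claim at level $j$, and consider a parent with children $[a_0,a_1),\dots,[a_{B-1},a_B)$. Its slot consists of the children's slots and the intervals $[a_i,a_i+1]$, $0<i<B$, and for these $i$ we have $\nu(a_i)=j$. Choose $g$ with $v(a_0+1)\in[4g,4g+4]$. Since $\frac12+7\beta\le1$, the induction hypothesis and (F2) keep $v$ in $[4g-1,4g+5]$ throughout the parent's slot. Hence $\beta^{j+1}w=\beta v$ varies there by at most $6\beta$.

For the second claim, suppose that $a_i$ locks, where $0<i<B-1$. By the first claim, $v(a_{i+1})\in4\mathbb Z+[-1,1]$, so $a_{i+1}$ locks by (F1). Declare exceptional the child that ends at the first locking point among $a_1,\dots,a_{B-1}$, or the last child if there is none.

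An earlier child $[a,b)$ ends at a point that does not lock, so $z_j(b)$ is within $\beta$ of $U_b$. A later child begins at a point that locks, so $z_j(a+1)$ is within $\beta$ of $U_a$. The first claim extends both estimates to the whole slot. ∎

We now apply three registers to a finite input. Fix integers $L\ge2$ and $n\ge1$, and put
$$T=L^n,\qquad J=\lceil\log_2T\rceil,\qquad M=J^3,$$
where we assume $J\ge2$. Fix $R\ge TM$ and set $\beta=1/(88nTR)$. Let $x$ be supported in $[0,T)$ with
$$TM\le\|x\|\le R.\tag{4}$$
Write
$$s[t]=\sum_{t'\le t}x[t'],\qquad e[t]=\sum_{t'\le t}x[t']^2,\qquad E=\|x\|^2 .$$
The initial values of the three registers are arbitrary. Blocks of time always have base $L$ and are regarded as sets of integers.

The first two registers have base $L$ and depth $n$. In time step $t$, they run over $\theta\in[t,t+1]$ with the constant data
$$u^{(1)}=\frac{s[t-1]}{2TR},\qquad u^{(2)}=\frac{z^{(1)}_{\nu(t)}(t+1)-z^{(1)}_{\nu(t)}(t)}4 .$$
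Set $\hat x_j[t]=8TR\,L^{-j}z_j^{(2)}(t+1)$.

**Lemma 3.2 (Two states can track means at all scales).** For $j<n$, each level-$(j+1)$ time block has at most four *faulty* children. On every other child $Q$, the signal $\hat x_j$ is within $1/n$ of the mean of $x$ over $Q$ or over a neighbor of $Q$. The children that use their right neighbor form an initial segment of the parent, and those that use their left neighbor form a final segment.

*Proof.* Let the children be $[a_i,a_{i+1})$, and put $S_i=s[a_i-1]$. The sum of $x$ over child $i$ is $X_i=S_{i+1}-S_i$. Let $i_1,i_2$ index the exceptional children of the two registers.

Up to $7\beta$, the first register reads $S_{i+1}/(2TR)$ on slot $i<i_1$, and $S_i/(2TR)$ on slot $i>i_1$. Up to $4\beta$, the datum of the second register at $a_i$, $0<i<L$, is therefore $X_i/(8TR)$ if $i<i_1$, and $X_{i-1}/(8TR)$ if $i>i_1+1$.

Declare the children $i_1-1,i_1,i_1+1,i_2$ faulty. On any other slot $i$, the second register reads $X_{i'}/(8TR)$ up to $11\beta$, where
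$$i'=\begin{cases}i+1,&i<\min\{i_1-1,i_2\},\\ i-1,&i>\max\{i_1+1,i_2\},\\ i,&\text{otherwise.}\end{cases}$$
Since $88TR\beta=1/n$, the claim follows. ∎

On faulty blocks, $\hat x_j$ can be far larger than the input. To limit it, we need an estimate of the local input energy. The third register supplies one by using energy as its clock and time as its datum.

It has base $M$ and a depth $n'$ with $M^{n'}>R^2$. In time step $t$, it runs over $\theta\in[e[t-1],e[t]]$ with datum $t/(2T)$. For the analysis, we continue it beyond $\theta=E$ with datum $0$. Define
$$\hat t_i[t]=2Tz_i^{(3)}(e[t]),\qquad
\hat E_j[t]=\max_{0\le i<n'}M^i\,\varphi_i(e[t])\,\psi\!\left(\frac{|\hat t_i[t]-t|}{L^{j+1}}\right).$$
Here $\psi(v)=\min\{1,\rho(3-v)\}$, and
$$\varphi_i(\theta)=\begin{cases}0,&\theta\le M^i,\\ \min\{1,\rho(\operatorname{dist}(\theta,M^i\mathbb Z)-1)\},&\theta\ge M^i.\end{cases}$$
These cutoffs are continuous, and $\hat E_j[t]\le e[t]$.

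For a level-$j$ time block $Q$, let $3Q$ be its union with its two neighbors, and put $E_Q=\sum_{t\in3Q}x[t]^2$. Call $Q$ *served* if $\hat E_j[t]\ge ME_Q$ for all $t\in Q$.

**Lemma 3.3 (One state can track energy at all scales).** Fix $j<n$, and consider blocks in $[0,T)$.

1. Summing over the level-$(j+1)$ blocks $P$, we have $\sum_P\max_{t\in P}\hat E_j[t]\le CJE$.
2. The level-$j$ blocks that are not served split into *light* blocks, which satisfy $\sum E_Q\le CJE/M$, and *sparse* blocks, of which each parent contains at most $CM^3$.

*Proof.* For the first claim, the indices $i$ with $M^i\le E/T$ contribute at most $E$ in total, and those with $M^i>E$ contribute nothing. At most $J+1$ indices remain.

For each of them, $\varphi_i(e[t])\neq0$ forces $e[t]$ into one of at most $E/M^i$ level-$i$ slots. On each such slot, $\hat t_i$ varies by at most $12T\beta\le1$. The times at which this slot gives a nonzero term therefore lie in an interval of length $6L^{j+1}+1$, which meets at most eight blocks $P$. So the index $i$ contributes at most $8E$.

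For the second claim, let $I_Q\subset[0,E]$ be the closed interval traversed by the energy clock during $3Q$. It has length $E_Q$ and contains $e[t]$ for $t\in Q$. Almost every point lies in at most three of these intervals.

The blocks with $E_Q\le E/(TM)$ have total energy at most $E/M$ and can be counted as light. There are at most $3M^3$ blocks with $E_Q>E/M^3$, and they can be counted as sparse. To every other block, assign the index $i$ with
$$M^{i-2}<E_Q\le M^{i-1}.$$
At most $J+1$ indices occur. They satisfy $i\ge2$ by (4), and $M^{i+1}<E$, so that $i<n'$.

Let $Y_i$ be the union of $[0,M^i]$, the exceptional level-$i$ blocks of the third register, and the closed $2$-neighborhood of $M^i\mathbb Z$. There is one exceptional block per parent, and $M^{i+1}<E$. Hence the $M^{i-1}$-neighborhood of $Y_i$ meets $[0,E]$ in measure at most $CE/M$. The blocks of index $i$ with $I_Q\cap Y_i\ne\emptyset$ thus satisfy $\sum E_Q\le CE/M$ and can be counted as light.

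For each remaining $Q$, the interval $I_Q$ lies in the slot of a nonexceptional level-$i$ block $[a,b)$, and $\varphi_i=1$ on $I_Q$. Let $[e_-,e_+]$ be the interval traversed by the energy clock during the parent $P$ of $Q$.

Suppose that $e_-\le a$ and $b+1\le e_+$. Then the data defining both $U_a$ and $U_b$ come from times in $P$. By Lemma 3.1, $\hat t_i[t]$ is within $14T\beta\le1$ of the convex hull of $P$ for $t\in Q$. Hence $\hat E_j[t]\ge M^i\ge ME_Q$, and $Q$ is served.

Otherwise, since $[a,b]$ meets $[e_-,e_+]$, one of $e_-,e_+$ lies in $[a,b+1]$. Then all of $I_Q$ is within $2M^i$ of that point. As $E_Q>M^{i-2}$, there are at most $24M^2$ such blocks for each $P$ and $i$. Summing over $i$ gives at most $CM^3$ per parent, and we count them as sparse. ∎

## 4 Approximation Through Seven-State RNNs

Let $A_\ell$ be the moving average $(A_\ell x)[t]=\frac1\ell\sum_{0\le i<\ell}x[t-i]$. An impulse response with $k[t]\to0$ has the representation
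$$K=\sum_{\ell\ge1}\alpha_\ell A_\ell,\qquad\alpha_\ell=\ell\,(k[\ell-1]-k[\ell]),$$
whenever $\sum_\ell|\alpha_\ell|<\infty$. We group the coefficients by scale:
$$c_j=\sum_{L^j\le\ell<L^{j+1}}\alpha_\ell,\qquad V=\max_{0\le j<n}\sum_{L^j\le\ell<L^{j+1}}|\alpha_\ell|.$$
The system $K_{<T}=\sum_{\ell<T}\alpha_\ell A_\ell$ can have norm $nV$. We approximate it with error $CV$, however large the number $n$ of scales.

We begin with inputs satisfying (4). Let $y_j[t]$ be $\hat x_j[t]$ clipped to $[-\kappa_j[t],\kappa_j[t]]$, where
$$\kappa_j[t]=\big(\hat E_j[t]/(ML^j)\big)^{1/2}.$$
Set $y=\sum_{j<n}c_jy_j$. Then
$$|y[t]|\le nV\sqrt{e[t]}.\tag{5}$$

**Lemma 4.1 (Approximation for normalized inputs).** Suppose that $L\ge J^{10}$ and that $J$ exceeds a sufficiently large absolute constant. For all inputs satisfying (4) and all initial register values,
$$\|y-K_{<T}\,x\|_{\ell^2[0,T)}\le CV\|x\|.$$

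*Proof.* Let $\Pi_j$ average over level-$j$ blocks, and let $Z_jf=f[\,\cdot+L^j]$. Let $\chi_j^+$ and $\chi_j^-$ be the indicators of the nonfaulty blocks that use their right and left neighbors in Lemma 3.2. Put
$$\bar y_j=\Pi_jx+\chi_j^+(Z_j-I)\Pi_jx+\chi_j^-(Z_j^{-1}-I)\Pi_jx .$$
Parts 1 and 2 of Lemma A.1 give $\|\sum_jc_j\bar y_j-K_{<T}\,x\|\le CV\|x\|$. It remains to compare $y_j$ with $\bar y_j$.

On a level-$j$ block $Q$, the quantity $|\bar y_j|$ is bounded both by $(E_Q/L^j)^{1/2}$ and by
$$\langle x\rangle_Q=|Q|^{-1}\sum_{t\in3Q}|x[t]|.$$
If $Q$ is served, it is therefore bounded by $\kappa_j$. If $Q$ is not faulty, then $|\hat x_j-\bar y_j|\le1/n$ on $Q$. Clipping is $1$-Lipschitz and moves numbers toward zero. With $\mathcal S_j$ the family of faulty or sparse level-$j$ blocks, we obtain on $[0,T)$
$$|y_j-\bar y_j|\le\frac1n+\kappa_j\mathbb 1_{\rm faulty}+\sum_{Q\text{ light}}\Big(\frac{E_Q}{L^j}\Big)^{1/2}\mathbb 1_Q+\sum_{Q\in\mathcal S_j}\langle x\rangle_Q\mathbb 1_Q .$$
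The first term has norm $\sqrt T/n\le\|x\|/n$. By Lemma 3.3, the second and third have squared norm at most $CJE/M=CE/J^2$. Since $n\le J$, these three terms contribute at most $C\|x\|$ after summation over $j$.

The family $\mathcal S_j$ covers at most a fraction $CM^3/L\le C/J$ of each parent. Inside any block, the members of $\bigcup_j\mathcal S_j$ of strictly lower level therefore cover at most a fraction
$$Cn/J\le C/\log_2L\le1/2.$$
Part 3 of Lemma A.1 now bounds the sum over $j$ of the fourth terms by $C\|x\|$. ∎

**Theorem 4.1 (Seven states suffice for any number of scales).** Let $L\ge2$ and $T=L^n$ satisfy $L\ge\lceil\log_2T\rceil^{10}$. Then
$$\epsilon_7^{\rm RNN}(K)\le CV+\sum_{\ell\ge T}|\alpha_\ell| .$$

*Proof.* Since $\|A_\ell\|\le1$, we may assume $K=K_{<T}$. If $J$ is bounded by an absolute constant, the zero network suffices, because $\|K\|\le JV$. So we may apply Lemma 4.1. We must remove the normalization (4), extend the horizon, and obtain an RNN.

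Consider step $t$ of the construction above as a map
$$N_t:\big(x[t],s[t-1],\sqrt{e[t-1]},w\big)\longmapsto\big(y[t],\,w_{\rm new}-w\big),$$
where $w\in\mathbb R^3$ collects the registers. We extend it to all of $\mathbb R^6$ by clipping $s[t-1]$ to $[-TR,TR]$ and $e[t-1],e[t]$ to $[0,R^2]$. The extension is bounded and continuous, and it still satisfies (5). For fixed remaining arguments, $w\mapsto w_{\rm new}$ is a bijection: it is triangular, and each register flow is a bijection.

Put $\gamma=4nT$ and $R=TM\gamma^T$. Define a six-state recurrence on $[0,T)$, with state $(r,s,q,v)$ and $v\in\mathbb R^3$, by
$$r[t]=\max\Big\{r[t-1],\frac{|x[t]|}{TM\gamma^t}\Big\},\qquad s[t]=s[t-1]+x[t],\qquad q[t]=\sqrt{q[t-1]^2+x[t]^2},$$
$$\big(y[t],\,v[t]-v[t-1]\big)=r[t]\,N_t\!\left(\frac{(x[t],s[t-1],q[t-1],v[t-1])}{r[t]}\right).$$
The last expression is taken to be zero when $r[t]=0$. Because $N_t$ is bounded, these maps are continuous. They are also positively homogeneous.

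Let $x\ne0$ be supported in $[0,T)$. Put $r_*=r[T-1]$, and let $t_0$ be the first time with $r[t_0]=r_*$. Then $|x[t]|\le TM\gamma^tr_*$, with equality at $t_0$. Hence $x/r_*$ satisfies (4), and
$$\|x\|_{\ell^2[0,t_0)}\le2\|x\|/\gamma .$$
By (5), causality, and $\|K\|\le nV$, the error before $t_0$ is at most $2nV\sqrt T\cdot2\|x\|/\gamma\le V\|x\|$.

From $t_0$ onward, $(y/r_*,v/r_*)$ follows the normalized construction with input $x/r_*$, starting from the register values $v[t_0-1]/r_*$. By bijectivity, the normalized construction reaches these values from some initial values at time $0$. Lemma 4.1 therefore bounds the error on $[t_0,T)$ by $CV\|x\|$.

Now restart the recurrence from the zero state every $T$ steps. Summing squared errors over these periods shows that it approximates the block-diagonal part of $K$ with gain error $CV$. The operator $\sum_jc_j\Pi_j$ is block diagonal and, by Lemma A.1, within $CV$ of $K$. So $K$ is within $CV$ of its block-diagonal part, and the periodic recurrence approximates $K$ with gain error $CV$.

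Finally, within each period $r[t]$ is nondecreasing and at most the norm of that period's input. Moreover, $|x[t]|$ and all state coordinates are bounded by a fixed multiple of $r[t]$. Lemma B.1 converts the recurrence into an RNN with one more state and arbitrarily small additional error. ∎

For the applications, call a system $G$ a *$\tau$-atom*, $\tau\ge1$, if $g[t]\to0$ and
$$|g[t]-g[t+1]|\le\tau^{-2}e^{-t/(6\tau)},\qquad t\ge0.$$
An example is the first-order filter
$$F_\tau(z)=\frac1{1+(\tau-1)(1-z)},$$
whose impulse response is $\tau^{-1}(1-1/\tau)^t$.

**Corollary 4.1.** Let $N\ge2$ and $K=\sum_{i=0}^Na_iG_i$ with $|a_i|\le1$.

1. If each $G_i$ is a $2^i$-atom, then $\epsilon_7^{\rm RNN}(K)\le C\log N$.
2. If each $G_i$ is an $N^{20i}$-atom, then $\epsilon_7^{\rm RNN}(K)\le C$.

*Proof.* The coefficients of a $\tau$-atom satisfy
$$\sum_{\ell<b}|\alpha_\ell|\le(b/\tau)^2,\qquad\sum_{\ell\ge b}|\alpha_\ell|\le C\min\{1,\tau/b\}.$$
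In particular, atoms have norm at most $C$, so we may assume that $N$ is large. Take $L=N^{20}$ and $n=N$. Then $J\le N^2$, so Theorem 4.1 applies. Summing geometric series gives $V\le C\log L$ in the first case and $V\le C$ in the second. In both cases, $\sum_{\ell\ge T}|\alpha_\ell|\le C$. ∎

## 5 Nonlinear Versus Linear Model Reduction

We can now state the main result.

**Theorem 5.1 (RNNs beat linear reduction by the largest possible factor).** For $N\ge2$, the system
$$K_N=\frac1N\sum_{i=1}^NF_{N^{20i}}$$
has order $N$ and norm one, and it satisfies
$$\epsilon_7^{\rm RNN}(K_N)\le\frac CN,\qquad\epsilon_{N-1}^{\rm cont}(K_N)\ge\frac1{6N},\qquad\epsilon_m^{\rm LTI}(K_N)\ge\epsilon_m^{\rm sm}(K_N)\ge\frac1{2m+2}-\frac2N$$
for all $m$. Consequently, with the supremum taken over all stable $K$ of order $N$ and all $m<N$,
$$cN\le\sup_{K,m}\frac{\epsilon_m^{\rm LTI}(K)}{\epsilon_m^{\rm RNN}(K)}\le2N.$$

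*Proof.* The impulse response is positive, so $\|K_N\|=K_N(1)=1$. The RNN bound is part 2 of Corollary 4.1.

Put $\lambda_i=1-N^{-20i}$, and let $v_i$ be the unit vector proportional to $(\lambda_i^t)_{t\ge0}$. Then
$$H_{K_N}=\frac1N\sum_{i=1}^N\frac{\lambda_i}{1+\lambda_i}v_iv_i^{\mathsf T},\qquad
\langle v_i,v_j\rangle=\frac{\sqrt{(1-\lambda_i^2)(1-\lambda_j^2)}}{1-\lambda_i\lambda_j}\le2N^{-10|i-j|}.$$
The Gram matrix of the $v_i$ thus has spectrum in $[\frac12,\frac32]$, and the weights $\lambda_i/(1+\lambda_i)$ lie in $[\frac13,\frac12]$. Hence
$$\frac1{6N}\le\sigma_N\le\sigma_1\le\frac1N.$$
Also $0<K_N(-1)\le N^{-20}$. Lemmas 2.1 and 2.2 give the two lower bounds.

For large $N$, the choice $m=7$ gives a ratio of at least $cN$, and for the remaining $N$ the ratio is at least $1$. Conversely, (1) and Lemma 2.1 give $\epsilon_m^{\rm LTI}\le2N\sigma_{m+1}\le2N\epsilon_m^{\rm RNN}$ for every system of order $N$. ∎

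On $K_N$, seven RNN states therefore do as well, up to a constant factor, as any continuous model with $N-1$ states. The bound for smooth recurrences shows that neither time variation nor smooth nonlinearity can produce this effect.

The separation persists when the system is fixed and the accuracy varies.

**Theorem 5.2 (An exponential gap for a single system).** There is a system $K$, continuous on the closed unit disk, such that for all $m\ge2$,
$$\epsilon_m^{\rm RNN}(K)\le Cm^{-1/4},\qquad\epsilon_m^{\rm LTI}(K)\ge\frac c{\log m}.$$

*Proof.* Let $K=\sum_{j\ge2}a_jF_{2^j}$ with $a_j=\pm j^{-1/2}$, and write $S_j=\sum_{i\le j}a_i$. Use plus signs until $S_j\ge1/\log j$, then minus signs until $S_j\le-1/\log j$, and repeat. A run that starts at $j$ has length $O(\sqrt j)$. Hence $|S_j|\le C/\log j$, and $[N,2N]$ contains at least $c\sqrt N$ turning points for large $N$.

On the closed disk, $|F_{2^j}|\le1$ and
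$$|F_{2^j}(z)-F_{2^{j+1}}(z)|\le C\min\big\{2^j|1-z|,\,(2^j|1-z|)^{-1}\big\}.$$
These bounds sum to at most $C$. Summation by parts shows that the series for $K$ converges uniformly and that its tail beyond $N$ has norm at most $C/\log N$.

Realize the terms with $j\le m$ exactly, apply part 1 of Corollary 4.1 to those with $m<j\le N$, and drop the rest. This gives
$$\epsilon_{m+7}^{\rm RNN}(K)\le Cm^{-1/2}\log N+C/\log N .$$
For large $m$, the choice $N=\lceil\exp(m^{1/4})\rceil$ proves the upper bound.

At $z_j=1-2^{-j}$, we have $|F_{2^i}(z_j)-\mathbb 1_{\{i\le j\}}|\le2^{1-|i-j|}$. Therefore $K(z_j)=S_j+O(j^{-1/2})$. Using the turning points in $[Cm^2,2Cm^2]$, we find $m+2$ points of $(0,1)$ at which $K$ alternates in sign with modulus at least $c/\log m$. An LTI model with smaller error would be nonzero and have $m+1$ zeros in $(0,1)$, so its order would exceed $m$. ∎

We next turn to *relaxation systems*, whose impulse responses are positive mixtures of decaying exponentials. They include damped power laws and sampled RC networks.

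**Theorem 5.3 (RNNs nearly attain the Hankel bound on relaxation systems).** Let $N\ge2$, and let $k[t]=\int\lambda^{t-1}d\mu(\lambda)$ for $t\ge1$, where $\mu$ is a finite positive measure on $[0,1-2^{-N})$. For an absolute integer $C$ and all $m\ge0$,
$$\epsilon_{Cm+8}^{\rm RNN}(K)\le C\,\sigma_{m+1}\log N .$$

*Proof.* We split off a linear system of order $O(m)$ so that the remainder is a delayed sum of small atoms. Put $\sigma=\sigma_{m+1}$. Since $\langle H_Kf,f\rangle=\int|f|^2d\mu$, inequality (2) gives $\int|\Theta f|^2d\mu\le\sigma\|f\|^2$.

For $0\le j<N$, put $\delta=2^{-j}$, and let $\mu_j$ be the restriction of $\mu$ to $\Delta_j=[1-\delta,1-\delta/2)$. The normalized reproducing kernel $f$ at $1-\delta$ satisfies $|f|^2\ge1/(2\delta)$ on $\Delta_j$. Hence
$$\int|\Theta|^2d\mu_j\le2\sigma\delta.\tag{6}$$

For a zero $\zeta$ of $\Theta$, let $b_\zeta(\lambda)=(\lambda-\zeta)/(1-\bar\zeta\lambda)$ and
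$$\omega_j(\zeta)=\sup_{\lambda\in\Delta_j}\big(1-|b_\zeta(\lambda)|^2\big)=\sup_{\lambda\in\Delta_j}\frac{(1-|\zeta|^2)(1-\lambda^2)}{|1-\bar\zeta\lambda|^2}.$$
Because $|1-\bar\zeta\lambda|\ge\max\{1-|\zeta|,1-\lambda\}$, we have $\sum_j\omega_j(\zeta)\le C$. The sums $\omega_j=\sum_\zeta\omega_j(\zeta)$, taken with multiplicity, thus satisfy $\sum_j\omega_j\le Cm$.

Call $\zeta$ *near* if $\omega_j(\zeta)>1/2$. There are $n_j\le2\omega_j$ near zeros. Each satisfies $|1-\bar\zeta\lambda|\le8\delta$ at some point of $\Delta_j$, and so $|\lambda-\zeta|\le9\delta|b_\zeta(\lambda)|$ throughout $\Delta_j$. Every other zero satisfies $|b_\zeta|^2\ge1-\omega_j(\zeta)\ge4^{-\omega_j(\zeta)}$ there.

For $q\ge n_j$, let $p$ be the monic polynomial of degree $q$ whose roots are the near zeros together with $q-n_j$ copies of the midpoint of $\Delta_j$. With $C_1=4\cdot36^4$, we obtain
$$|p|^2\le C_1^{\omega_j}(\delta/4)^{2q}|\Theta|^2\quad\text{on }\Delta_j.\tag{7}$$

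Let $\tilde\mu_j$ be the $q$-node Gauss quadrature rule for $\mu_j$. We take $\tilde\mu_j=0$ if $q=0$, and $\tilde\mu_j=\mu_j$ if $\mu_j$ has at most $q$ support points. The Gauss error formula and the minimality of the monic orthogonal polynomial [17, Chapter 1] give, for real smooth $f$,
$$\Big|\int f\,d(\mu_j-\tilde\mu_j)\Big|\le\frac{\sup_{\Delta_j}|f^{(2q)}|}{(2q)!}\int|p|^2d\mu_j .$$
For $f(\lambda)=\lambda^t(1-\lambda)$, Cauchy's estimate on disks of radius $\delta/3$ bounds the first factor by $2\delta e^{-t\delta/6}(3/\delta)^{2q}$.

Choose $q=\lfloor C_2\omega_j\rfloor$, where $C_2\ge2$ satisfies $(4/3)^{2C_2}\ge C_1$. By (6) and (7), the sequence $g_j[t]=\int\lambda^td(\mu_j-\tilde\mu_j)$ obeys
$$|g_j[t]-g_j[t+1]|\le8\sigma\delta^2e^{-t\delta/6}.$$
Thus $G_j$ is $8\sigma$ times a $2^j$-atom.

The measures $\tilde\mu_j$ and the direct term $k[0]$ define an LTI system of order at most $C_2\sum_j\omega_j\le Cm$. Its difference from $K$ is $z\sum_jG_j(z)$. Part 1 of Corollary 4.1, with one extra state for the delay, completes the proof. ∎

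For example, Lebesgue measure gives the damped harmonic kernel $k[t]=(1-1/\tau)^t/t$ with $\tau=2^N$. Here $\sigma_1\le\pi$ by Hilbert's inequality, and $K(1)-K(-1)\ge\log\tau$. Consequently,
$$\epsilon_8^{\rm RNN}(K)\le C\log\log\tau,\qquad\epsilon_m^{\rm sm}(K)\ge\frac{\log\tau}{2m+2}-\pi .$$

Our construction lets different time scales share a state. The last result shows that many channels acting at the same time scale cannot do so.

**Theorem 5.4 (The Hankel bound is not attainable in general).** Let $m\ge1$, $N\ge2$, $W=100m$, and $K(z)=K_N(z^W)$. Then $\sigma_1\le1/N$, but $\epsilon_m^{\rm cont}(K)\ge1/3$.

*Proof.* The system consists of $W$ interleaved copies of $K_N$. Thus $\|K\|=1$ and $\sigma_1\le1/N$.

Gromov's Gaussian waist theorem [18] states that every continuous map $\mathbb R^W\to\mathbb R^m$ has a fiber $\mathcal F$ whose $r$-neighborhood, for every $r>0$, has standard Gaussian measure at least that of the centered ball of radius $r$ in $\mathbb R^m$. In particular, $\mathbb E\operatorname{dist}(\xi,\mathcal F)^2\le m$ for a standard Gaussian $\xi\in\mathbb R^W$.

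Let $\mathcal R$ have $m$ states and error $\epsilon<\infty$. Divide time into frames of length $W$. For $\eta>0$, let $\pi(X)$ be $\eta X$ clipped entrywise to $[-1,1]$. Starting from $h_0=0$, apply the theorem to the map that sends $X$ to the state reached from $h_i$ by feeding $\pi(X)$ in frame $i$. Let $\mathcal F_i$ be the resulting fiber, $h_{i+1}$ the value of the map on it, and $p_i$ a measurable nearest-point map onto it.

For $a=\pm1$, let $g_a$ have frames $a^i\xi$ and let $x_a$ have frames $\pi(p_i(a^i\xi))$ for $0\le i<I$, with both signals zero afterward. Under $x_a$, the states at these frame boundaries are the fixed vectors $h_i$. The output in frame $i$ is therefore a function of $a^i\xi$ alone. By the symmetry of $\xi$, the quantity $\mathbb E\langle\mathcal Rx_a,g_a\rangle$ does not depend on $a$.

On the other hand, $\mathbb E\|g_a\|^2=IW$ and $\mathbb E\|x_a/\eta-g_a\|^2\le\delta^2IW$, where $\delta\to\sqrt{m/W}=1/10$ as $\eta\to0$, uniformly in $I$. Hence
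$$\big|\mathbb E\langle\eta^{-1}\mathcal Rx_a-Kg_a,g_a\rangle\big|\le\big(\epsilon(1+\delta)+\delta\big)IW .$$
As $I\to\infty$, we have $\mathbb E\langle Kg_a,g_a\rangle/(IW)\to K_N(a)$. Subtracting the two cases and letting $\eta\to0$ gives
$$0.99\le K_N(1)-K_N(-1)\le2.2\,\epsilon+0.2,$$
so $\epsilon\ge1/3$. ∎

## 6 Conclusion

RNNs and linear systems need the same number of states to realize an LTI system exactly. For approximation in energy gain, the numbers can differ exponentially, and at equal state dimension the error can differ by a factor proportional to the order of the target.

Several questions remain. We do not know whether the factor $\log N$ in Theorem 5.3 is necessary, or what the least number of states is for which Theorem 5.1 holds. Theorems 5.1 and 5.4 show that, in general, $\epsilon_m^{\rm RNN}$ is described neither by rational approximation nor by Hankel singular values, and a full characterization is open. Finally, we give no useful bound on the width of the hidden layer. It would be interesting to know how much of the advantage survives under a constraint on description length of the kind studied in [1].

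## A Estimates for Block Averages

We work on $\ell^2(\mathbb Z)$. Let $\Pi_j$ average over the blocks of length $L^j$. The operators $D_j=\Pi_j-\Pi_{j+1}$, $j\ge0$, are mutually orthogonal projections with sum $I$.

**Lemma A.1.** With the notation of Section 4, the following hold.

1. $\|K_{<T}-\sum_{j<n}c_j\Pi_j\|\le CV$.
2. Let $\chi_j$ be the indicator of a union of level-$j$ blocks that meets each parent in an interval, and let $Z_j$ be a shift by $\pm L^j$. If $n\le\sqrt L$, then $\|\sum_{j<n}c_j\chi_j(Z_j-I)\Pi_j\|\le CV$.
3. Let $\mathcal S$ be a finite family of blocks such that, for each $Q\in\mathcal S$, the members strictly contained in $Q$ cover at most half of $Q$. Then $\|\sum_{Q\in\mathcal S}\langle x\rangle_Q\mathbb 1_Q\|\le C\|x\|$.

*Proof.* If $f$ is constant on blocks of length $L^a$ and $|i|\le L^a$, then
$$\|f[\,\cdot+i]-f\|\le2(|i|/L^a)^{1/2}\|f\|.\tag{8}$$

For part 1, let $L^j\le\ell<L^{j+1}$, put $X_\ell=A_\ell-\Pi_j$, and let $f=D_af$.

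If $a\ge j+2$, then $\Pi_jf=f$, and (8) gives $\|X_\ell f\|\le2L^{-(a-j-1)/2}\|f\|$.

If $a\le j-2$, then $\Pi_jf=0$. Since $f$ sums to zero on blocks of length $L^{a+1}$, its running sum $F$ satisfies $\|F\|\le L^{a+1}\|f\|$. From $A_\ell f=(F-F[\,\cdot-\ell])/\ell$, we get $\|X_\ell f\|\le2L^{a+1-j}\|f\|$.

Together with $\|X_\ell\|\le2$, this shows $\|X_\ell D_a\|\le4\cdot2^{-|a-j|/2}$ for all $a$. Time reversal gives the same bound for $X_\ell^*$. Therefore
$$\Big\|D_b\sum_{\ell<T}\alpha_\ell X_\ell D_a\Big\|\le4V\sum_j2^{-(|a-j|+|b-j|)/4},$$
and Schur's test proves part 1.

For part 2, (8) gives $\|(Z_j-I)\Pi_{j+1}\|\le2/\sqrt L$. On each parent, $\chi_j\Pi_{j+1}g$ is a multiple of the indicator of one interval, so likewise $\|(Z_j^{-1}-I)\chi_j\Pi_{j+1}\|\le2/\sqrt L$. The function $\chi_j(Z_j-I)\Pi_jx$ is constant on level-$j$ blocks, so in pairing it with $g$ we may replace $g$ by $\Pi_jg$. Writing $\Pi_j=D_j+\Pi_{j+1}$ on both sides gives
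$$|\langle\chi_j(Z_j-I)\Pi_jx,g\rangle|\le2\|D_jx\|\,\|D_jg\|+4L^{-1/2}\|x\|\,\|g\|.$$
Now sum over $j$ and apply the Cauchy–Schwarz inequality.

For part 3, let $Q^\circ$ be the part of $Q$ not covered by smaller members of $\mathcal S$. These sets are disjoint, and $|Q|\le2|Q^\circ|$. Let $x^*$ denote the uncentered Hardy–Littlewood maximal function. For every $g\in\ell^2$,
$$\sum_Q\langle x\rangle_Q\sum_{t\in Q}|g[t]|\le6\sum_Q\sum_{t\in Q^\circ}x^*[t]\,g^*[t]\le C\|x\|\,\|g\|.\qquad∎$$

## B From Homogeneous Recurrences to RNNs

**Lemma B.1.** Consider an $m$-state recurrence with continuous, positively homogeneous maps $\Phi_0,\dots,\Phi_{T-1}$, restarted from zero every $T$ steps. Suppose that, within each period, its first state coordinate $r[t]$ is nondecreasing, is at most the norm of that period's input, and satisfies $|x[t]|+\|h[t]\|\le\Gamma r[t]$ for a fixed $\Gamma\ge1$. Then, for every $\epsilon>0$, there is an $(m+1)$-state RNN whose output differs from that of the recurrence by at most $\epsilon\|x\|$ in norm, for all $x\in\ell^2$ with $\|x\|_\infty\le1$.

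*Proof.* Let $\Omega=\{(x,h):\|h\|\le2\Gamma h_1\}$. This closed cone meets $-\Omega$ exactly in the $x$-axis. After subtracting a multiple of $x$, each component of $\Phi_t$ is even on that axis. Its restriction to $\Omega$ then extends evenly to $\Omega\cup-\Omega$. By Tietze's theorem and symmetrization, it extends further to an even continuous function on the unit sphere.

Linear combinations of the functions $|\langle a,\cdot\rangle|$ are dense among the even continuous functions on the sphere [19, Section 3.5]. For each $\eta>0$, we thus obtain bias-free ReLU networks $\tilde\Phi_t$ with one hidden layer such that
$$\|\tilde\Phi_t(v)-\Phi_t(v)\|\le\eta\|v\|,\qquad v\in\Omega .$$

We claim that the resulting states and outputs at step $t<T$ differ from the original ones by at most $\eta_tr[t]$, where $\eta_t\to0$ as $\eta\to0$, uniformly in the input. Assume this at step $t-1$. For small $\eta$, the perturbed argument at step $t$ then lies in $\Omega$. If $r[t]=0$, everything vanishes. Otherwise, after division by $r[t]$, the two arguments lie in a fixed compact set and differ by at most $\eta_{t-1}$. Homogeneity and uniform continuity prove the claim. For small $\eta$, the output error in each period is therefore at most $\epsilon$ times the norm of that period's input.

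It remains to remove the time dependence. Set the state part of $\tilde\Phi_{T-1}$ to zero. Add a clock state $p$, initially zero, with update
$$p\mapsto\rho(p)+1-T\rho(p-T+2),$$
which counts modulo $T$. For $\|x\|_\infty\le1$, the reachable states are bounded, so all preactivations $u$ of all the networks $\tilde\Phi_t$ satisfy $|u|\le D$ for some $D$. For integers $p,t$,
$$\rho(u)\mathbb 1_{\{p=t\}}=\rho\big(u+2D(p-t)\big)-\rho\big(u+2D(p-t)-D\big)-D\rho(p-t)+D\rho(p-t-1).$$
Replace each neuron of $\tilde\Phi_t$ by this expression and sum over $t$. Together with the clock, this is a single time-independent network with one hidden layer. ∎
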